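# Knowledge Transfer to Simplified Stochastic Feedforward Neural Networks by Continuity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee, Kim, Chong and Shin showed that a deterministic deep neural network (DNN) can be converted, with arbitrarily small error on a dataset, into a network with binary random units called Simplified-SFNN. Their proof expands the stochastic layers by Taylor's theorem and carries the remainders to the output with two error-propagation lemmas. We give a simpler proof. After one cancellation, Simplified-SFNN becomes a function of its inverse scale parameters that is continuous at zero, and its value at zero is the DNN. This proves the transfer theorem for any depth and for activations of any sign, under weaker regularity assumptions and without estimating any error. The explicit two-layer bound follows from the same formula in two lines. We also show by example that the original statements need three small corrections.

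## 1 Introduction

Stochastic feedforward neural networks (SFNNs) [1, 2, 3] use random hidden units to represent one-to-many mappings. They are expensive to train, so it is useful to initialize them from a trained DNN without changing the function it computes, in the spirit of Net2Net [4]. Lee, Kim, Chong and Shin [5] introduced Simplified-SFNN for this purpose. Their guarantee has three forms: an error bound for two hidden layers, a limit theorem for any depth, and a limit theorem for activations that may be negative.

The only proof of these results known to us is the one in [5]. It treats two layers by a Taylor expansion. For deeper networks, one lemma moves an error through a deterministic layer, a second repeats the expansion with a perturbed input, and the resulting errors are summed. The proof for general activations is omitted.

The closest related arguments concern deterministic networks. Kidger and Lyons [6, Lemma 4.1] use the mean value theorem and a modulus of continuity to show that a rescaled activation approximates the identity, and then compose uniform limits. Stier [7] obtains explicit rates for such rescalings by Taylor expansion and error propagation.

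**Contribution.** We show that the limit in [5] can be computed by substitution. The transformation divides certain weights by a large constant and multiplies by the same constant after a non-linearity. We cancel these two factors exactly. In the resulting formula the reciprocal of the constant may be set to zero, and doing so gives the DNN. Both limit theorems then follow from continuity of a composition. They need no Taylor expansion, no propagation lemma and no summation of errors, and they no longer depend on the two-layer theorem.

The tools are classical. The cancellation uses Carathéodory's description of the derivative by a continuous slope function [8], and passing to the limit through a network by continuity is in the spirit of [6]. Our contribution is their use for this model. The model, the transformation and the computation of its marginal probabilities are due to [5]. No result from these papers is assumed below.

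## 2 Transformation from DNN to Simplified-SFNN

### 2.1 Preliminaries for Simplified-SFNN

Fix a finite dataset $D$ and an activation function $f$, applied coordinatewise to vectors. Layer $\ell$ has $N^\ell$ units, and we write $\mathbf W_j\mathbf v=\sum_iW_{ij}v_i$. A DNN with $L$ hidden layers is given by

$$
\widehat{\mathbf h}^0(\mathbf x)=\mathbf x,\qquad
\widehat{\mathbf h}^\ell(\mathbf x)=F_\ell\big(\widehat{\mathbf h}^{\ell-1}(\mathbf x)\big),\qquad
F_\ell(\mathbf v)=f\big(\widehat{\mathbf W}^\ell\mathbf v+\widehat{\mathbf b}^\ell\big).
$$

A Simplified-SFNN has the same structure, with $\mathbf h^0(\mathbf x)=\mathbf x$ and a set $S\subseteq\{1,\dots,L-1\}$ of stochastic layers. As in [5], no two of these are consecutive. Suppose for now that $f\ge0$. For $\ell\in S$, the units $h^\ell_i\in\{0,1\}$ are independent given $\mathbf x$, and the next layer averages over them:

$$
P(h_i^\ell=1\mid\mathbf x)=\min\big\{\alpha_\ell f\big(\mathbf W_i^\ell\mathbf h^{\ell-1}(\mathbf x)+b_i^\ell\big),\,1\big\},\tag{1}
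$$

$$
h_j^{\ell+1}(\mathbf x)=f\Big(\alpha_{\ell+1}\Big(\mathbb E\big[s(\mathbf W_j^{\ell+1}\mathbf h^\ell+b_j^{\ell+1})\big]-s(0)\Big)\Big).\tag{2}
$$

All other layers are ordinary deterministic ones. Throughout, $s:\mathbb R\to\mathbb R$ is differentiable at $0$ with $s'(0)>0$. The sign condition is implicit in [5], where the gain $\alpha_{\ell+1}$ below must be positive.

The transformation copies all parameters of the DNN and then sets, for each $\ell\in S$,

$$
\alpha_\ell=\frac1{\gamma_\ell},\qquad
\alpha_{\ell+1}=\frac{\gamma_\ell\gamma_{\ell+1}}{s'(0)},\qquad
\mathbf W^{\ell+1}=\frac{\widehat{\mathbf W}^{\ell+1}}{\gamma_{\ell+1}},\qquad
\mathbf b^{\ell+1}=\frac{\widehat{\mathbf b}^{\ell+1}}{\gamma_\ell\gamma_{\ell+1}}.\tag{3}
$$

Here $\gamma_{\ell+1}>0$ is a free *scale*, and $\gamma_\ell=\max_{\mathbf x\in D}\|F_\ell(\mathbf h^{\ell-1}(\mathbf x))\|_\infty$ is a *normalizer*. Since (3) divides by the normalizer, we assume that no layer selected to become stochastic vanishes on the entire dataset:

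$$
\widehat\gamma_\ell:=\max_{\mathbf x\in D}\|\widehat{\mathbf h}^\ell(\mathbf x)\|_\infty>0,\qquad\forall\ell\in S.\tag{4}
$$

For the lowest stochastic layer, this says only that (3) is defined. For higher ones it is not stated in [5], but the limit theorem is false without it (Section 5.2).

### 2.2 Two hidden layers and non-negative activation functions

We begin with the explicit bound. Our theorems are numbered as in [5].

**Theorem 1.** *Let $L=2$ and $S=\{1\}$. Suppose that $f$ is non-negative and $1$-Lipschitz, and that $|s''|\le1$. Under (3), for every $\gamma_2>0$, every $j$ and every $\mathbf x\in D$,*

$$
\big|h_j^2(\mathbf x)-\widehat h_j^2(\mathbf x)\big|\le
\frac{\gamma_1\big(\sum_i|\widehat W_{ij}^2|+|\widehat b_j^2|\,\gamma_1^{-1}\big)^2}{2s'(0)\gamma_2}.
$$

The proof is in Section 4.1. The Lipschitz condition is the hypothesis $|f'|\le1$ of [5], written so as to include ReLU. The bound is printed there with $\widehat b^2_j$ in place of $|\widehat b^2_j|$. The two versions agree for non-negative biases, and the printed one can fail for negative biases (Section 5.1).

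## 3 Extensions

### 3.1 Multiple layers

At arbitrary depth, the claim is that the error vanishes as the scales grow. They may grow at unrelated rates.

**Theorem 2.** *Let $f$ be non-negative and continuous. Under (3) and (4),*

$$
\lim_{\gamma_{\ell+1}\to\infty\ \ \forall\ell\in S}\big|h_j^L(\mathbf x)-\widehat h_j^L(\mathbf x)\big|=0,\qquad\forall j,\ \mathbf x\in D.
$$

The proof is in Section 4.2. It does not use the assumptions $|f'|\le1$ and $|s''|\le1$ made in [5].

### 3.2 General activation functions

If $f$ can be negative, the probabilities are shifted by $1/2$ and the next layer removes the shift:

$$
P(h_i^\ell=1\mid\mathbf x)=\min\big\{\alpha_\ell f\big(\mathbf W_i^\ell\mathbf h^{\ell-1}(\mathbf x)+b_i^\ell\big)+\tfrac12,\,1\big\},\tag{5}
$$

$$
h_j^{\ell+1}(\mathbf x)=f\Big(\alpha_{\ell+1}\Big(\mathbb E\big[s(\mathbf W_j^{\ell+1}\mathbf h^\ell+b_j^{\ell+1})\big]-s(0)-\frac{s'(0)}2\sum_iW_{ij}^{\ell+1}\Big)\Big).\tag{6}
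$$

In [5], formula (5) is printed with first-layer indices and with the $1/2$ inside $f$. This must be a misprint, since $f=\tanh$ and a pre-activation of $-1$ would then give a negative probability.

**Theorem 3.** *Let $f:\mathbb R\to\mathbb R$ be continuous, and assume (4). In the model (5)–(6), choose the parameters by (3) with $2\gamma_\ell$ in place of each normalizer $\gamma_\ell$. Then the limit in Theorem 2 holds.*

The proof is in Section 4.3.

## 4 Proofs of Theorems

All three proofs use one identity. Define the normalized slope function

$$
q(u)=\frac{s(u)-s(0)}{s'(0)\,u}\quad(u\ne0),\qquad q(0)=1.
$$

Then $s(u)-s(0)=s'(0)\,u\,q(u)$ for all $u$, and $q$ is continuous at $0$ by the definition of $s'(0)$.

Let $f\ge0$. For $\ell\in S$ and $\mathbf x\in D$, put

$$
t_\ell=\frac1{\gamma_{\ell+1}},\qquad
\mathbf a=F_\ell\big(\mathbf h^{\ell-1}(\mathbf x)\big),\qquad
Y_j=\widehat{\mathbf W}_j^{\ell+1}\mathbf h^\ell+\frac{\widehat b_j^{\ell+1}}{\gamma_\ell}.
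$$

By (3), the argument of $s$ in (2) is $t_\ell Y_j$, and $\alpha_{\ell+1}=\gamma_\ell/(s'(0)t_\ell)$. The factor $s'(0)t_\ell$ cancels, and (2) becomes

$$
\boxed{\;h_j^{\ell+1}(\mathbf x)=f\big(\gamma_\ell\,\mathbb E[\,Y_j\,q(t_\ell Y_j)\,]\big).\;}\tag{7}
$$

The right side also makes sense at $t_\ell=0$. Since $0\le a_i\le\gamma_\ell$, definition (1) gives $\mathbb E[\mathbf h^\ell]=\mathbf a/\gamma_\ell$, so its value there is

$$
f\big(\gamma_\ell\,\mathbb E[Y_j]\big)=f\big(\widehat{\mathbf W}_j^{\ell+1}\mathbf a+\widehat b_j^{\ell+1}\big).\tag{8}
$$

Thus, at $t_\ell=0$, layers $\ell$ and $\ell+1$ together compute exactly $F_{\ell+1}\circ F_\ell$.

### 4.1 Proof of Theorem 1

Since $|s''|\le1$,

$$
s'(0)\,|q(u)-1|=\Big|\int_0^1\big(s'(ru)-s'(0)\big)\,dr\Big|\le\frac{|u|}2.
$$

Subtracting (8) from (7) and using that $f$ is $1$-Lipschitz, we get

$$
\big|h_j^2(\mathbf x)-\widehat h_j^2(\mathbf x)\big|
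\le\gamma_1\,\mathbb E\big[|Y_j|\,|q(t_1Y_j)-1|\big]
\le\frac{\gamma_1\,\mathbb E\big[|Y_j|^2\big]}{2s'(0)\gamma_2}.
$$

Finally, $|Y_j|\le\sum_i|\widehat W_{ij}^2|+|\widehat b_j^2|\gamma_1^{-1}$ because $\mathbf h^1$ is binary. ∎

### 4.2 Proof of Theorem 2

Evaluate the network using (7), and regard its outputs on $D$ as functions of $\mathbf t=(t_\ell)_{\ell\in S}$. By (8), at $\mathbf t=\mathbf 0$ the network computes the DNN, and $\gamma_\ell=\widehat\gamma_\ell$ for all $\ell\in S$. It therefore suffices to show that the outputs are continuous at $\mathbf t=\mathbf 0$.

The dataset is finite, and each expectation is a finite sum over $\{0,1\}^{N^\ell}$ whose weights are products of the numbers $a_i/\gamma_\ell$ and $1-a_i/\gamma_\ell$. Hence the outputs are obtained from $\mathbf t$ by finitely many operations of three kinds:

- sums, products, absolute values, maxima and $f$, which are continuous everywhere;
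- reciprocals $1/\gamma_\ell$, which for $\mathbf t=\mathbf 0$ are taken at $\widehat\gamma_\ell>0$;
- evaluations $q(t_\ell Y_j)$, which for $\mathbf t=\mathbf 0$ are taken at $0$.

Each operation is continuous at the point where it is applied when $\mathbf t=\mathbf 0$. Their composition is therefore defined near $\mathbf 0$ and continuous at $\mathbf 0$. ∎

### 4.3 Proof of Theorem 3

Define $Y_j$ with $2\gamma_\ell$ in place of $\gamma_\ell$. The same cancellation turns (6) into

$$
h_j^{\ell+1}(\mathbf x)=f\Big(2\gamma_\ell\,\mathbb E[\,Y_j\,q(t_\ell Y_j)\,]-\gamma_\ell\sum_i\widehat W_{ij}^{\ell+1}\Big).
$$

Since $|a_i|\le\gamma_\ell$, definition (5) gives $\mathbb E[h_i^\ell]=a_i/(2\gamma_\ell)+1/2\in[0,1]$. At $t_\ell=0$, the argument of $f$ is thus again $\widehat{\mathbf W}_j^{\ell+1}\mathbf a+\widehat b_j^{\ell+1}$. So the network computes the DNN at $\mathbf t=\mathbf 0$. It is continuous there because it is built from the same three kinds of operations as in Section 4.2. ∎

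## 5 Examples and Remarks

Nothing in this section is needed for the proofs above. All examples have one unit per layer and a single input, so every stochastic unit equals $1$ with probability one.

### 5.1 The two-layer bound

The absolute value on the bias cannot be dropped. Let $f$ and $s$ both be the sigmoid $\sigma$. Take $D=\{0\}$, $\widehat b^1=0$, $\widehat W^2=-1$ and $\widehat b^2=-1/2$. Then $\gamma_1=1/2$, so the bound printed in [5] equals zero. However, for every $\gamma_2>0$,

$$
h^2=\sigma\big(-\gamma_2\tanh(1/\gamma_2)\big)\ne\sigma(-1)=\widehat h^2.
$$

The corrected bound is attained. Let $f$ be ReLU, $s(u)=u+u^2/2$ and $D=\{1\}$, with both weights $1$ and both biases $0$. Then $h^2-\widehat h^2=1/(2\gamma_2)$, which is equality in Theorem 1.

### 5.2 Layers that vanish on the dataset

Condition (4) cannot be dropped, even if (3) is defined for all scales. Let $f$ be ReLU, $s=\tanh$, $D=\{1\}$, $L=4$ and $S=\{1,3\}$. Give the four layers the weight–bias pairs

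$$
(1,0),\quad(1,0),\quad(-1,1),\quad(0,1).
$$

The layers of the DNN take the values $1,1,0,1$. In the Simplified-SFNN, $\gamma_3=1-\gamma_2\tanh(1/\gamma_2)$. Since $u-u^3/3\le\tanh u<u$ for $u>0$, we have $0<\gamma_3\le1/(3\gamma_2^2)$. Along $\gamma_4=\gamma_2\to\infty$,

$$
0\le h^4=\gamma_3\gamma_4\tanh\frac1{\gamma_3\gamma_4}\le\frac1{3\gamma_2}\longrightarrow0,
\qquad\text{whereas}\qquad\widehat h^4=1.
$$

One may instead read the limit in [5] as an iterated limit, taken first in the highest scale. Then (4) is unnecessary whenever (3) is defined. Indeed, for the highest $\ell\in S$, apply Theorem 2 or 3 to layers $\ell,\dots,L$ with dataset $\mathbf h^{\ell-1}(D)$. This replaces them by DNN layers, and the step can be repeated.

### 5.3 An explicit bound for multiple layers

The proof in [5] passes through an explicit multi-layer bound that is not part of the theorem. It can be recovered by a standard telescoping argument (compare [9, Lemma 7]). Let $f$ and $s$ be as in Theorem 1, and suppose that (3) is defined. Each $F_k$ is Lipschitz in $\|\cdot\|_\infty$ with constant $\Lambda_k=\max_j\sum_i|\widehat W_{ij}^k|$.

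Replace the pairs of layers $(\ell,\ell+1)$, $\ell\in S$, by $F_{\ell+1}\circ F_\ell$ one at a time, from the top down. At each step the lower layers are untouched, so Theorem 1 with dataset $\mathbf h^{\ell-1}(D)$ bounds the change in layer $\ell+1$. Only DNN layers lie above it. Hence

$$
\big\|\mathbf h^L(\mathbf x)-\widehat{\mathbf h}^L(\mathbf x)\big\|_\infty
\le\sum_{\ell\in S}
\frac{\gamma_\ell\big(\Lambda_{\ell+1}+\|\widehat{\mathbf b}^{\ell+1}\|_\infty\gamma_\ell^{-1}\big)^2}{2s'(0)\gamma_{\ell+1}}
\prod_{k=\ell+2}^L\Lambda_k,\qquad\forall\mathbf x\in D.
$$

This implies the bound in [5], since $\Lambda_k\le N^{k-1}\max_{i,j}|\widehat W_{ij}^k|$.

## 6 Conclusion

Identity (7) places a DNN and its Simplified-SFNNs in one family, with the DNN at $\mathbf t=\mathbf 0$. For two layers, it gives a shorter route to the same second-order estimate as [5]. For arbitrary depth and general activations, it removes the error analysis entirely, because the transfer theorem is just the continuity of this family at one point. Beyond condition (4), this requires only that $f$ be continuous and that $s$ have a positive derivative at the origin.

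### References

[1] R. M. Neal. Learning stochastic feedforward networks. Technical report, University of Toronto, 1990.

[2] Y. Tang and R. Salakhutdinov. Learning stochastic feedforward neural networks. In *NIPS*, 2013.

[3] T. Raiko, M. Berglund, G. Alain and L. Dinh. Techniques for learning binary stochastic feedforward neural networks. In *ICLR*, 2015. arXiv:1406.2989.

[4] T. Chen, I. Goodfellow and J. Shlens. Net2Net: Accelerating learning via knowledge transfer. In *ICLR*, 2016. arXiv:1511.05641.

[5] K. Lee, J. Kim, S. Chong and J. Shin. Simplified stochastic feedforward neural networks. arXiv:1704.03188, 2017.

[6] P. Kidger and T. Lyons. Universal approximation with deep narrow networks. In *COLT*, 2020. arXiv:1905.08539.

[7] J. Stier. Trading width for depth: Exact and approximate serialization of shallow neural networks into deep narrow networks, with an extension to convolutional architectures. arXiv:2612.05557, 2026.

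[8] S. Kuhn. The derivative à la Carathéodory. *American Mathematical Monthly*, 98(1):40–44, 1991.

[9] W. Li, W. Liu, A. Jiang, W. Li, C. Wang, Q. Gao, Y. Ma, H. Wei and K. Wen. Exact and asymptotically complete robust verification of neural networks via Ising solvers. arXiv:2603.00408, 2026.
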